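# When Is the Gaussian Mechanism Optimal for Differentially Private Query Answering?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian noise is the default way to answer numerical queries privately. Dong, Su and Zhang showed that, within a class of high-dimensional noises, it minimizes the squared Euclidean error with the sharp constant. We settle the corresponding question for every sensitivity set, every norm and every power $q\ge1$ of that norm, among all mechanisms satisfying $\mu$-Gaussian differential privacy. If the loss decomposes over the points where the sensitivity set touches the covariance ellipsoid, then the Gaussian mechanism is optimal up to a factor $(1-\mu)^q$. Otherwise a log-concave noise beats it by a fixed factor at every $\mu$. For $\ell_2$-sensitivity, the condition says that the norm embeds isometrically in $L_q$. For the maximum error in dimension three or more, it never holds.

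We then show that high dimension restores optimality in two basic cases. The Gaussian mechanism is asymptotically optimal for all symmetric norms at once in the high-privacy regime. It is also asymptotically optimal for the spectral norm at every fixed $\mu$.

## 1 Introduction

A differentially private mechanism [DMNS06] usually answers a query $f$ with values in $\mathbb R^n$ by releasing
$$M(D)=f(D)+X.$$
Suppose that $f$ has $\ell_2$-sensitivity 1 and that we require $\mu$-Gaussian differential privacy (GDP) [DRS22]. The standard choice is $X=Z/\mu$, where $Z$ denotes a standard Gaussian vector throughout.

Dong, Su and Zhang [DSZ21] asked whether this choice is optimal, constant included. They proved that many log-concave noises are asymptotically GDP in most directions, with a parameter given by the Fisher information. The Cramér–Rao inequality then shows that none of them has smaller mean squared error than the Gaussian.

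This reasoning is tied to the squared error. Take independent coordinates with density proportional to $\cos^2(x/2)$ on $[-\pi,\pi]$. This noise has the same Fisher information as $Z$, but its maximum error is at most $\pi$ instead of about $\sqrt{2\log n}$. It is not GDP, because its support is bounded. So Fisher information alone cannot tell us whether a private noise can improve on $Z$. Two questions follow.

- **(Q1)** For which sensitivity sets and norms is a Gaussian mechanism optimal with the sharp constant, among all GDP mechanisms?
- **(Q2)** Where it is not optimal, does high dimension restore its optimality?

Our main result answers (Q1) completely.

**Theorem 1.1** (Informal version of Theorem 3.1). *Let neighboring datasets change $f$ by a vector in $K$, and measure the error by $\mathbb E\|M(D)-f(D)\|^q$. The Gaussian mechanism with covariance $\Sigma/\mu^2$ is optimal as $\mu\to0$ if and only if*
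$$\|x\|^q=\int|v^T\Sigma^{-1}x|^q\,\nu(dv)$$
*for a positive measure $\nu$ on $\{v\in K:v^T\Sigma^{-1}v=1\}$. If there is no such measure, a log-concave noise beats it by a fixed factor at every $\mu$.*

For example, take $\ell_2$-sensitivity and $n\ge3$. The Gaussian mechanism is then optimal for the expected $\ell_p$ error exactly when $p\le2$.

The answer to (Q2) depends on the norm. The gap can persist in arbitrarily high dimension (Remark 2), but it closes for two widely used families.

**Theorem 1.2** (Informal version of Theorems 4.1 and 4.2). *For $\ell_2$-sensitivity, as $n\to\infty$ and $\mu\to0$, the Gaussian mechanism is optimal up to $1+o(1)$, uniformly over all norms invariant under permutations and sign changes. For symmetric $d\times d$ matrices and any fixed $\mu$, the optimal expected spectral error is $(1+o(1))\sqrt{2d}/\mu$, and the Gaussian mechanism attains it.*

Privacy here holds for every pair of neighboring datasets, and the competing mechanisms need not add noise. The results have three limitations. The lower bounds are worst-case over the size of the dataset. The improvement in Theorem 1.1 is not quantified and may be small. Finally, they concern GDP and not a single pair $(\varepsilon,\delta)$.

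**Related work.** Optimality up to constant or logarithmic factors is known in considerable generality [ENU20, NT24]. Building on Zadik [Zad26], Pathak and Zhivotovskiy [PZ26] extended the majorizing measure lower bound to laws whose translates have quadratic Kullback–Leibler divergence. For noise that is GDP under Euclidean shifts of all lengths, this gives order-optimality of the Gaussian in every norm. It does not say when the constant is 1.

| References | Loss | Competitors | Conclusion |
|---|---|---|---|
| [AR24] | one dimension | additive noise | sharp |
| [DSZ21] | squared $\ell_2$ | noise obeying their CLT | sharp as $n\to\infty$ |
| [WBP26] | squared $\ell_2$ | additive, $(\varepsilon,\delta)$-DP | sharp as $n\to\infty$ |
| [PZ26] | any norm | additive noise | up to a constant |
| This work | any norm, any $q\ge1$ | any GDP mechanism | exact criterion |

Non-Gaussian noise is known to help in particular settings, including the absolute error under many compositions [AAC+23] and the maximum error under $(\varepsilon,\delta)$-DP [DK22]. Gaussian noise for covariance matrices was analyzed in [DTTZ14].

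Several of our tools are borrowed. The reduction to additive noise is a Hunt–Stein averaging argument, as in [BDKT12]. Part (a) of Theorem 3.1 rests on the one-dimensional anti-concentration bound of Awan and Ramasethu [AR24]. The main contribution is the converse, part (b). Its plan of separating from a cone and then perturbing follows the Petty–Schneider solution of Shephard's problem (see [Kol05]), and it uses the Ornstein–Uhlenbeck semigroup as in Stein's method [Bar90]. The spectral bound uses the loop equation of random matrix theory and rank-one spherical integrals [GM05].

## 2 GDP and the Score Function

Let $\Phi$ be the standard normal distribution function, and put
$$g_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu),\qquad J(\alpha)=\Phi'(\Phi^{-1}(\alpha)).$$
Both functions are continuous and concave on $[0,1]$.

The ROC function $T[P,Q](\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $Q$. Let $G_\mu=1-g_\mu$. Then $T[P,Q]\ge G_\mu$ means that
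$$\mathbb E_Q w\le g_\mu(\mathbb E_P w)\quad\text{for all measurable }0\le w\le1.\tag{1}$$
A mechanism is **$\mu$-GDP** if $T[M(D),M(D')]\ge G_\mu$ whenever $D$ and $D'$ differ in one record.

Let $K\subset\mathbb R^n$ be a compact convex set with nonempty interior and $K=-K$. A query has **sensitivity $K$** if $f(D')-f(D)\in K$ for all neighbors. For a norm $\|\cdot\|$ and $q\ge1$, set $\ell(x)=\|x\|^q$ and
$$\mathrm{err}(M)=\sup_{f}\sup_D\mathbb E\,\ell\big(M(f,D)-f(D)\big).$$
The suprema run over all queries of sensitivity $K$ and datasets of all sizes. Let $\mathrm{OPT}_\mu$ be the infimum of $\mathrm{err}(M)$ over all $M$ such that every $M(f,\cdot)$ is $\mu$-GDP.

Call $X$ a **$\mu$-GDP noise** if $T[X,X+v]\ge G_\mu$ for all $v\in K$. Restricting attention to noise addition loses nothing.

**Lemma 2.1.** *$\mathrm{OPT}_\mu$ is the infimum of $\mathbb E\ell(X)$ over $\mu$-GDP noises $X$. This remains true if only the sum queries $f(D)=\sum_i x_i$, with $x_i\in K/2$, are considered.*

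**The score.** Let $Y$ have a smooth positive density $p=e^{-\varphi}$ with $\nabla p$ integrable. Its score is $S=\nabla\varphi(Y)$. We have $\mathbb ES=0$, and for every bounded Lipschitz vector field $\tau$,
$$\mathbb E\,\mathrm{div}\,\tau(Y)=\mathbb E\langle\tau(Y),S\rangle.\tag{2}$$
Fisher information records the variance of each projection $\langle v,S\rangle$. The next two lemmas show that GDP corresponds to a bound on its whole distribution.

**Lemma 2.2.** *Suppose that $\mathbb E(\langle v,S\rangle-a)_+\le\mathbb E(Z_1-a)_+$ for all $v\in K$ and $a\ge0$. Then*
$$T[Y,Y+sv]\ge G_s\quad\text{for all }v\in K,\ s\ge0.\tag{3}$$
*In particular, $Y/\mu$ is a $\mu$-GDP noise for every $\mu>0$.*

**Lemma 2.3.** *Let $X$ be a $\mu$-GDP noise and $\eta>0$. Let $S$ be the score of $Y=\mu X+\eta Z$, where $Z$ is independent of $X$, and put $\delta=\mu/(2\eta^2)$. For every $u\in K$ with $\|u\|_2=1$:*

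1. *$\mathbb E[w(Y)\langle u,S\rangle]\le J(\alpha)+\delta\alpha$ whenever $0\le w\le1$ and $\alpha=\mathbb Ew(Y)$;*
2. *$\mathbb Ee^{\lambda\langle u,S\rangle}\le e^{\lambda^2/2+\delta\lambda}$ for all $\lambda\ge\mu$.*

In [DSZ21], the log likelihood ratio is assumed to be close to a projection of the score. Lemma 2.3 comes from a one-sided form of that assumption, which holds for every noise after smoothing.

## 3 The Optimality Criterion

Fix a positive definite $\Sigma$ with $v^T\Sigma^{-1}v\le1$ on $K$. This is exactly the condition for
$$M_\Sigma(D)=f(D)+\mu^{-1}\Sigma^{1/2}Z$$
to be $\mu$-GDP. Its privacy constraint is tight on the **contact set** $U=\{v\in K:v^T\Sigma^{-1}v=1\}$. Consider the following condition.

**(C)** There is a finite positive measure $\nu$ on $U$ such that $\ell(x)=\int_U|v^T\Sigma^{-1}x|^q\,\nu(dv)$ for all $x$.

**Theorem 3.1.**

*(a) If (C) holds, then for every $0<\mu<1$,*
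$$(1-\mu)^q\,\mathrm{err}(M_\Sigma)\le\mathrm{OPT}_\mu\le\mathrm{err}(M_\Sigma).$$

*(b) If (C) fails, then there is a symmetric, strongly log-concave $Y$ that satisfies (3) and has $\mathbb E\ell(Y)<\mathbb E\ell(\Sigma^{1/2}Z)$. Hence there is $c>0$ such that for every $\mu>0$,*
$$\mathrm{OPT}_\mu\le(1-c)\,\mathrm{err}(M_\Sigma).$$

Call $M_\Sigma$ **sharply optimal** if $\mathrm{OPT}_\mu/\mathrm{err}(M_\Sigma)\to1$ as $\mu\to0$. By the theorem, this is equivalent to (C). It is also equivalent to $\Sigma^{1/2}Z$ being an exact minimizer of $\mathbb E\ell(Y)$ under (3), as one sees by applying (a) to $Y/\mu$ and letting $\mu\to0$.

The idea of (b) is as follows. Privacy constrains the score only through functions $h(\langle v,S\rangle)$ with $h$ convex, and near the Gaussian only the contact directions matter. To first order, the loss decreases when $\mathbb EH(S)$ increases, where $H$ is a transform of $\ell$. If (C) fails, then $H$ is not a limit of sums of the constrained functions. So $\mathbb EH(S)$ can be increased at no cost in privacy.

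**Corollary 3.2.** *For $\ell_2$-sensitivity, the standard Gaussian mechanism is sharply optimal if and only if $(\mathbb R^n,\|\cdot\|)$ embeds linearly and isometrically in $L_q$. In particular:*

- *For $q=2$, this holds exactly when the norm comes from an inner product.*
- *For $q=1$ and $n=2$, it holds for every norm.*
- *For $q=1$ and $n\ge3$, it holds for the $\ell_p$ norm exactly when $p\le2$.*

*Proof.* Here $U$ is the unit sphere, so (C) is Lévy's representation of a subspace of $L_q$. The listed embedding facts are classical [Dor76; Kol05, Chapter 6]. ∎

**Corollary 3.3.** *Let $K$ and $\Sigma$ be arbitrary.*

1. *If $n\ge3$, then $M_\Sigma$ is not sharply optimal for $\|x\|_\infty^q$, for any $q\ge1$.*
2. *If $q$ is not an even integer, then $M_\Sigma$ is sharply optimal for $\|x\|_q^q$ if and only if $\Sigma_{ii}=\max_{v\in K}v_i^2$ for every $i$.*

The second condition says that each coordinate receives only the noise it would need if it were released alone.

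*Proof.* (1) Condition (C) would embed $\ell_\infty^3$ in $L_q$. For $q>1$ this contradicts strict convexity. For $q=1$ it would give Hlawka's inequality
$$\|x+y\|+\|y+z\|+\|x+z\|\le\|x\|+\|y\|+\|z\|+\|x+y+z\|.$$
For the three permutations of $(1,1,-1)$, this reads $6\le4$.

(2) For such $q$, an even measure $m$ on the sphere is determined by $x\mapsto\int|\langle u,x\rangle|^q\,m(du)$ [Ney84]. Thus (C) holds exactly when every $e_i$ is parallel to $\Sigma^{-1}v$ for some $v\in U$. This is the equality case of $v_i^2\le\Sigma_{ii}\,v^T\Sigma^{-1}v\le\Sigma_{ii}$. ∎

**Remark 1.** The criterion explains why the squared error is special. Let $\ell(x)=x^TAx$, and let $\Sigma$ minimize $\mathrm{Tr}(A\Sigma)$ among admissible covariances. The optimality condition for this convex program is $\Sigma A\Sigma=\int_Uvv^T\nu(dv)$, as in John's theorem. This is (C), so the best Gaussian mechanism is sharply optimal for every $K$.

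**Remark 2.** High dimension need not close the gap. Split $\mathbb R^{3m}$ into blocks of three, and let $\|x\|$ be the sum of the blockwise maximum norms. Take $Y$ from Theorem 3.1(b) for $\ell_\infty^3$, $q=1$ and $\ell_2$-sensitivity. Add an independent copy of $Y/\mu$ to each block. By (3) and composition [DRS22], this is $\mu$-GDP for $\ell_2$-sensitivity 1. It beats the Gaussian mechanism by the same factor for all $m$.

## 4 High-Dimensional Trade-offs via Uncertainty Principles

In this section $q=1$. A norm is **symmetric** if it is invariant under permutations and sign changes of the coordinates. Write $\mathbf 1=(1,\dots,1)$.

**Theorem 4.1.** *For every $\epsilon>0$ there are $n_0$ and $C$ with the following property. Let $n\ge n_0$, and let $K$ lie between the unit balls of $\ell_1^n$ and $\ell_2^n$. Then for every symmetric norm and every $\mu>0$,*
$$(1-\epsilon)\frac{\mathbb E\|Z\|}{\mu}-C\|\mathbf 1\|\ \le\ \mathrm{OPT}_\mu\ \le\ \frac{\mathbb E\|Z\|}{\mu}.$$

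Jensen's inequality gives $\mathbb E\|Z\|\ge\sqrt{2/\pi}\,\|\mathbf 1\|$. So the additive term is negligible as $\mu\to0$, uniformly in the norm. It is also negligible at fixed $\mu$ whenever $\mathbb E\|Z\|/\|\mathbf 1\|\to\infty$. This covers the $\ell_p$ norms with $p\to\infty$ and the sum of the $k=o(n)$ largest errors.

For the second theorem, identify $\mathbb R^n$ with the symmetric $d\times d$ matrices under the Frobenius inner product.

**Theorem 4.2.** *Let $K$ lie between the unit balls of the nuclear and Frobenius norms, and measure the error in the spectral norm. For every fixed $\mu>0$, as $d\to\infty$,*
$$\mathrm{OPT}_\mu=(1+o(1))\frac{\sqrt{2d}}{\mu}.$$

The lower bound uses only the shifts $\pm uu^T$. These are the changes to an unnormalized second-moment matrix when a unit vector $u$ is added or removed.

The uncertainty principle of [DSZ21] amounts to (2) with a linear field $\tau$. Both of our theorems use nonlinear fields that adapt to the realized noise. For Theorem 4.2 the field is a resolvent. For Theorem 4.1 it is built from the order statistics $y_1^*\ge\dots\ge y_n^*$ of $|y_1|,\dots,|y_n|$. Put
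$$Q(\alpha)=\Phi^{-1}(1-\alpha/2),\qquad I(\alpha)=2J(\alpha/2)=\int_0^\alpha Q.$$

**Lemma 4.3** (Uncertainty principle for spacings). *Let $Y$ and $\delta$ be as in Lemma 2.3, and suppose that $K$ contains $e_1,\dots,e_n$. For $1\le j<k\le n$,*
$$\mathbb E(Y_j^*-Y_k^*)\cdot\big(nI(k/n)+\delta k\big)\ge k-j-1.$$

*Proof.* For $\kappa>0$, define the bounded Lipschitz field
$$\tau_i(y)=\mathrm{sgn}(y_i)\min\Big\{1,\ \frac{(|y_i|-y_k^*)_+}{y_j^*-y_k^*+\kappa}\Big\}.$$
Almost everywhere, the $|y_i|$ are distinct and every $\partial_i\tau_i$ is nonnegative. If the rank of $|y_i|$ is strictly between $j$ and $k$, then $\partial_i\tau_i=1/(y_j^*-y_k^*+\kappa)$. By (2) and Jensen's inequality,
$$\frac{k-j-1}{\mathbb E(Y_j^*-Y_k^*)+\kappa}\le\mathbb E\langle\tau(Y),S\rangle.$$
Apply Lemma 2.3(1) to the positive part of $\tau_i$ with $u=e_i$, and to its negative part with $u=-e_i$. The resulting $2n$ values of $\alpha$ sum to at most $k$. Since $J$ is concave, and increasing on $[0,1/2]$, the right side is at most $2nJ(k/2n)+\delta k$. Let $\kappa\to0$. ∎

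Since $Q'=-1/I$, the lemma says that the sorted errors are, on average, essentially as far apart as Gaussian quantiles. Summing the spacings gives Theorem 4.1.

## 5 Conclusions and Future Work

Under GDP, the sharp optimality of a Gaussian mechanism is decided by one geometric condition on the loss and the contact set. The condition holds for the best Gaussian under any quadratic loss, and it fails for the maximum error from dimension three on. For symmetric norms and the spectral norm, the failure disappears in the limits described above.

Three questions remain open here. What is the largest possible improvement over the Gaussian for $\ell_2$-sensitivity? Is the Gaussian asymptotically optimal for the Schatten $p$-norms with $p\notin\{2,\infty\}$? How large must the dataset be before these lower bounds apply to mechanisms that do not add noise?

## Appendices Overview

Appendix A proves the lemmas of Section 2. Appendix B proves Theorem 3.1. Appendices C and D prove Theorems 4.1 and 4.2, and do not depend on Appendix B.

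## Appendix A. Proofs of Lemmas 2.1–2.3

*Proof of Lemma 2.1.* Adding a $\mu$-GDP noise $X$ gives a $\mu$-GDP mechanism with error $\mathbb E\ell(X)$. Conversely, let $M$ be $\mu$-GDP with error at most $E<\infty$ on sum queries.

Choose $v_1,v_2,\dots$ dense in $K$. For $h\in\{0,\dots,N\}^N$, let $D_h$ consist of $N$ blocks of $N$ records. In block $j$, the first $h_j$ records are $v_j/2$ and the others are $-v_j/2$. Then $D_h$ and $D_{h-e_j}$ are neighbors, and their sums differ by $v_j$.

Let $X_N=M(D_h)-f(D_h)$ with $h$ uniform. Fix a continuous $0\le w\le1$ and $j\le N$. For each $h$ with $h_j\ge1$, (1) gives
$$\mathbb Ew\big(M(D_h)-f(D_h)+v_j\big)\le g_\mu\Big(\mathbb Ew\big(M(D_{h-e_j})-f(D_{h-e_j})\big)\Big).$$
Averaging over $h$ and using concavity,
$$\mathbb Ew(X_N+v_j)\le g_\mu(\mathbb Ew(X_N))+\frac1{N+1}.$$
Since $\mathbb E\ell(X_N)\le E$, a subsequence converges weakly to some $X$ with $\mathbb E\ell(X)\le E$. The limit satisfies $\mathbb Ew(X+v)\le g_\mu(\mathbb Ew(X))$ for every $v=v_j$, hence for every $v\in K$. Approximation in $L^1$ of the sum of the two laws extends this to measurable $w$. ∎

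*Proof of Lemma 2.2.* Let $0\le w\le1$ and $\alpha=\mathbb Ew(Y)$. If $0<\alpha\le1/2$, put $a=\Phi^{-1}(1-\alpha)\ge0$. Then
$$\mathbb E[w(Y)\langle v,S\rangle]\le\mathbb E(\langle v,S\rangle-a)_++a\alpha\le\mathbb E(Z_1-a)_++a\alpha=J(\alpha).$$
For $\alpha>1/2$, the same bound follows by using $1-w$, $-v$ and $\mathbb ES=0$.

Now let $\alpha(s)=\mathbb Ew(Y+sv)$. The density is positive, so $\alpha(s)\in(0,1)$ unless $w$ is almost everywhere 0 or almost everywhere 1. Differentiating the density gives
$$\alpha'(s)=\mathbb E[w(Y+sv)\langle v,S\rangle]\le J(\alpha(s)).$$
Thus $\frac{d}{ds}\Phi^{-1}(\alpha(s))\le1$, which gives (3). ∎

*Proof of Lemma 2.3.* Let $p=e^{-\varphi}$ be the density of $Y$. The function $p(y)e^{\|y\|_2^2/(2\eta^2)}$ is a Laplace transform and is therefore log-convex. So $\nabla^2\varphi\preceq\eta^{-2}\mathrm{Id}$, and Taylor's formula gives
$$\langle u,S\rangle\le\frac{\Lambda}{\mu}+\delta,\qquad\Lambda=\log\frac{p(Y-\mu u)}{p(Y)}.$$
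By post-processing, $T[Y,Y+\mu u]\ge G_\mu$. Let $z=\Phi^{-1}(\alpha)$. Jensen's inequality and the concavity of $\log\Phi$ give
$$\mathbb E[w(Y)\Lambda]\le\alpha\log\frac{\mathbb Ew(Y+\mu u)}{\alpha}\le\alpha\log\frac{\Phi(z+\mu)}{\Phi(z)}\le\mu J(\alpha).$$
This proves (1).

A pair with ROC function at least $G_\mu$ has Rényi divergence of order $a>1$ at most $a\mu^2/2$ [DRS22]. Hence $\mathbb Ee^{a\Lambda}\le e^{a^2\mu^2/2}$ for $a\ge1$. Taking $a=\lambda/\mu$ proves (2). ∎

## Appendix B. Proof of Theorem 3.1

After the change of variables $x\mapsto\Sigma^{-1/2}x$, we may assume that $\Sigma=\mathrm{Id}$. Then $K$ lies in the Euclidean unit ball and $U=K\cap S^{n-1}$.

### B.1 Part (a)

Let $X$ be a $\mu$-GDP noise, $u\in U$ and $W=\langle u,X\rangle$. By (1), $\mathbb P(W\le t+1)\le g_\mu(\mathbb P(W\le t))$ for all $t$. Iterating, for every integer $j\ge1$,
$$\mathbb P(-j/2<W\le j/2)\le\sup_z\,[\Phi(z+j\mu)-\Phi(z)]=\mathbb P(|Z_1|\le j\mu/2).$$
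For $t\ge0$, take $j=\lfloor2t\rfloor+1$. This gives $\mathbb P(|W|\le t)\le\mathbb P(|Z_1|/\mu\le t+\tfrac12)$. So $|W|+\frac12$ stochastically dominates $|Z_1|/\mu$.

Since $(\mathbb E|Z_1|^q)^{1/q}\ge\sqrt{2/\pi}>\frac12$, Minkowski's inequality yields
$$\mathbb E|W|^q\ge(1-\mu)^q\mu^{-q}\,\mathbb E|Z_1|^q.$$
Integrate against $\nu$ and apply Lemma 2.1. ∎

### B.2 Lemmas for part (b)

Constants in the rest of this appendix may depend on $n$, $K$ and $\ell$. Let $\mathcal C$ be the closure, under uniform convergence on compact sets, of the finite sums
$$a(x)+\sum_ih_i(\langle u_i,x\rangle),\qquad a\text{ affine},\quad h_i:\mathbb R\to\mathbb R\text{ convex},\quad u_i\in U.$$
This is a closed convex cone in $C(\mathbb R^n)$. It is invariant under translations, dilations and $x\mapsto-x$.

**Lemma B.1.** *If $\ell\in\mathcal C$, then (C) holds.*

*Proof.* The functions $\int_U|\langle u,\cdot\rangle|^q\,d\nu$ form a convex cone in $C(S^{n-1})$. It is closed, because $U$ is compact and the spherical mean of such a function is a fixed positive multiple of $\nu(U)$. If (C) fails, the Hahn–Banach theorem gives a signed measure $\zeta$ on the sphere, of total variation 1, with
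$$\int|\langle u,\theta\rangle|^q\,\zeta(d\theta)\ge0\quad(u\in U),\qquad\int\ell\,d\zeta<0.$$

Let $F_m\to\ell$ be finite sums as above. Replace $F_m(x)$ by $\frac12(F_m(x)+F_m(-x))-F_m(0)$. We may then assume that $F_m=\sum_ih_i(\langle u_i,\cdot\rangle)$, where each $h_i$ is even, vanishes at 0 and is nondecreasing on $[0,\infty)$.

For such an $h$, and for $0<y\le1$ and $R>1$,
$$\int_1^R\frac{h(ry)}{r^{q+1}}\,dr=y^q\Big(\int_1^R+\int_y^1-\int_{Ry}^R\Big)\frac{h(s)}{s^{q+1}}\,ds.$$
By monotonicity, the second and third terms have absolute value at most $h(1)$ and $R^{-q}h(R)$ respectively. Put $y=|\langle u_i,\theta\rangle|$, the case $y=0$ being trivial. The first term has nonnegative integral against $\zeta$. Therefore
$$\iint_1^R\frac{F_m(r\theta)}{r^{q+1}}\,dr\,\zeta(d\theta)\ge-\sum_i\big(h_i(1)+R^{-q}h_i(R)\big).$$

Each $u_i$ has a coordinate of absolute value at least $n^{-1/2}$. So for $s>0$,
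$$\sum_ih_i(s)\le\sum_{k=1}^nF_m(\sqrt n\,se_k)\longrightarrow C_0s^q,\qquad C_0=\sum_k\ell(\sqrt n\,e_k).$$
Letting $m\to\infty$ gives $(\log R)\int\ell\,d\zeta\ge-2C_0$ for every $R>1$. This is a contradiction. ∎

Let $P_sF(x)=\mathbb EF(e^{-s}x+\sqrt{1-e^{-2s}}Z)$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L=\Delta-x\cdot\nabla$. Define
$$H(x)=\int_0^\infty e^s\big(P_s\ell(x)-\mathbb E\ell(Z)\big)\,ds.$$

**Lemma B.2.** *$H$ is even and continuous. If $H\in\mathcal C$, then $\ell\in\mathcal C$.*

*Proof.* Let $x$ range over a fixed ball and let $R\ge2$. With $\rho=e^{-s}$,
$$H(Rx)=\int_0^1\Big[\mathbb E\ell\big(\rho Rx+\sqrt{1-\rho^2}Z\big)-\mathbb E\ell(Z)\Big]\frac{d\rho}{\rho^2}.$$
The function $y\mapsto\mathbb E\ell(y+Z)$ is smooth and even, and $\ell$ is homogeneous. So for $\rho\le1/R$ the bracket is $O(\rho^2R^2)$. In particular, the integral converges locally uniformly, and $H$ is even and continuous.

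For $\rho\ge1/R$, use $|\ell(y+z)-\ell(y)|\le q\|z\|(\|y\|+\|z\|)^{q-1}$. The bracket is then $(\rho R)^q\ell(x)+O((\rho R)^{q-1})$. Substituting $r=\rho R$,
$$\frac{H(Rx)}R=\ell(x)\int_1^Rr^{q-2}\,dr+O\Big(1+\int_1^Rr^{q-3}\,dr\Big).$$
Since $q\ge1$, the first integral diverges as $R\to\infty$, and the error term is of smaller order. Thus $\ell$ is a locally uniform limit of positive multiples of dilates of $H$. ∎

**Lemma B.3.** *If (C) fails, there is an even smooth $\psi$ with bounded gradient and Hessian such that $\mathbb E\psi(Z)=0$ and $\mathbb E[\psi(Z)\ell(Z)]<0$. Moreover, $b=-(\mathcal L+1)\psi$ has compact support, and $\mathbb E[b(Z)F(Z)]\ge0$ for all $F\in\mathcal C$.*

*Proof.* By the two preceding lemmas, $H\notin\mathcal C$. The Hahn–Banach theorem in $C(\mathbb R^n)$ gives a compactly supported signed measure that is nonnegative on $\mathcal C$ and negative on $H$. Both properties survive convolution with a sufficiently narrow nonnegative bump, and then symmetrization. Dividing by the Gaussian density, we obtain an even $b\in C_c^\infty$ with
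$$\mathbb E[b(Z)F(Z)]\ge0\quad(F\in\mathcal C),\qquad\mathbb E[b(Z)H(Z)]<0.$$
Since $\mathcal C$ contains all affine functions, $\mathbb Eb(Z)=0$ and $\mathbb E\nabla b(Z)=\mathbb E[Zb(Z)]=0$.

We have $\nabla^2P_sb=e^{-2s}P_s\nabla^2b$, and both $P_sb$ and $\nabla P_sb$ have Gaussian mean zero. Hence
$$\|\nabla P_sb(x)\|_2\le Ce^{-2s}(1+\|x\|_2),\qquad|P_sb(x)|\le Ce^{-2s}(1+\|x\|_2^2).$$
So $\psi=\int_0^\infty e^sP_sb\,ds$ is smooth and even, has bounded Hessian, and has Gaussian mean zero. Also
$$(\mathcal L+1)\psi=\int_0^\infty\partial_s(e^sP_sb)\,ds=-b.$$
By Fubini's theorem and the symmetry of $P_s$, we have $\mathbb E[\psi(Z)\ell(Z)]=\mathbb E[b(Z)H(Z)]<0$.

It remains to bound $\nabla\psi(x)=\int_0^\infty P_s\nabla b(x)\,ds$. Where $e^{-s}\|x\|_2\le1$, the integrand has norm at most $Ce^{-s}(1+\|x\|_2)$. Elsewhere, the compact support of $b$ and Markov's inequality bound it by $Ce^s/\|x\|_2$. Both ranges contribute $O(1)$, uniformly in $x$. ∎

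### B.3 Part (b)

Take $\psi$ and $b$ from Lemma B.3, and let $B$ bound the norms of $\nabla\psi$ and $\nabla^2\psi$. For small $t\in(0,1)$, let $X_t$ have density proportional to
$$\exp\big(-\tfrac12\|x\|_2^2+t\psi(x)\big).$$
It is symmetric and strongly log-concave, with score $S_t=X_t-t\nabla\psi(X_t)$. Fix $\epsilon>0$ with $\mathbb E[\psi(Z)\ell(Z)]+q\epsilon\,\mathbb E\ell(Z)<0$. Put $\lambda=1+\epsilon t$ and $Y=\lambda X_t$.

**Accuracy.** Since $\psi$ is Lipschitz with Gaussian mean zero, the density of $X_t$ relative to that of $Z$ is $1+t\psi(x)+O(t^2e^{C\|x\|_2})$. Therefore
$$\mathbb E\ell(Y)=\mathbb E\ell(Z)+t\big(\mathbb E[\psi(Z)\ell(Z)]+q\epsilon\,\mathbb E\ell(Z)\big)+O(t^2).$$
This is less than $\mathbb E\ell(Z)$ for small $t$.

**Privacy.** The score of $Y$ is $S_t/\lambda$. Write a nonzero $v\in K$ as $ru$, with $\|u\|_2=1$ and $0<r\le1$. By Lemma 2.2, it suffices to show that for small $t$,
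$$\mathbb E(\langle u,S_t\rangle-a)_+\le\mathbb E\big(\tfrac\lambda rZ_1-a\big)_+\quad\text{for all such }v\text{ and all }a\ge0.\tag{4}$$
Put $a_0=2B+2B/\epsilon$.

*Case 1: $a\ge a_0$.* The logarithm of the density of $\langle u,X_t\rangle$ relative to $N(0,1)$ is $tB$-Lipschitz. So its density relative to $N(tB,1)$ is nonincreasing, and $\langle u,X_t\rangle$ is stochastically dominated by $Z_1+tB$. The left side of (4) is therefore at most $\mathbb E(Z_1+2tB-a)_+$.

On the event $Z_1+2tB>a$, we have $Z_1\ge2B/\epsilon$. Hence $Z_1+2tB\le\lambda Z_1\le\frac\lambda rZ_1$ there, which proves (4).

*Case 2: $0\le a\le a_0$.* For $|c|\le B$,
$$\big|(y-tc)_+-y_++tc\,1_{y>0}\big|\le tB\,1_{|y|\le tB}.$$
Let $F(x)=(\langle u,x\rangle-a)_+$. Combine this inequality with the expansion of the density. Uniformly in $u$ and $a$,
$$\mathbb E(\langle u,S_t\rangle-a)_+=\mathbb E(Z_1-a)_++tD(u,a)+O(t^2),$$
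where Gaussian integration by parts gives
$$D(u,a)=\mathbb E\big[F\psi-\langle\nabla F,\nabla\psi\rangle\big](Z)=\mathbb E\big[F\,(\mathcal L+1)\psi\big](Z)=-\mathbb E[F(Z)b(Z)].$$

The function $c\mapsto\mathbb E(cZ_1-a)_+$ is convex, with derivative $\Phi'(a)\ge\Phi'(a_0)$ at $c=1$. Also $\lambda/r-1\ge\epsilon t+1-r$. So (4) follows once we show
$$tD(u,a)+Ct^2\le(\epsilon t+1-r)\,\Phi'(a_0).\tag{5}$$

The function $D$ is bounded, and it is Lipschitz in $u$ uniformly in $a$. It is nonpositive for $u\in U$, because then $F\in\mathcal C$. By compactness of $K$, there is $r_0<1$ such that $D(u,a)\le\frac\epsilon2\Phi'(a_0)$ whenever $ru\in K$ and $r\ge r_0$. If $U$ is empty, this holds vacuously.

For $r\ge r_0$, (5) therefore holds for small $t$. For $r<r_0$, its right side is at least $(1-r_0)\Phi'(a_0)$ and its left side is $O(t)$. This proves (4), and with it part (b). ∎

## Appendix C. Proof of Theorem 4.1

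The Gaussian mechanism gives the upper bound. For the lower bound, Lemma 2.1 lets us consider an integrable $\mu$-GDP noise $X$. Assume $\epsilon<1$, and put $\eta=\epsilon/14$ and $m=\lceil\eta^{-2}\rceil$. Take $Y$ and $\delta$ from Lemma 2.3.

The function $I$ is concave and increasing, with $I(0)=0$ and $Q'=-1/I$. It satisfies $I(\alpha)\ge\alpha\max\{Q(\alpha),\sqrt{2/\pi}\}$.

**Step 1: summing the spacings.** Let $j\ge m$ and $k=\lceil(1+\eta)j\rceil$. Then $k\le(1+2\eta)j$ and $k-j-1\ge(1-\eta)(k-j)$. If $k\le n$, Lemma 4.3 and concavity give
$$\mathbb E(Y_j^*-Y_k^*)\ge(1-3\eta)\int_{j/n}^{k/n}\frac{d\alpha}{I(\alpha)+\delta\alpha}.$$
Iterate until the next index would exceed $n$. The last index is at least $(1-2\eta)n$, so the uncovered part of $[j/n,1]$ contributes at most $4\eta$ to the integral. Substituting $z=Q(\alpha)$,
$$\int_{j/n}^1\frac{d\alpha}{I(\alpha)+\delta\alpha}\ge\int_0^{Q(j/n)}\frac{dz}{1+\delta/z}\ge(1-\eta)\big(Q(j/n)-\delta/\eta\big).$$
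Consequently,
$$\mathbb EY_j^*\ge(1-4\eta)Q(j/n)-4\eta-\delta/\eta\qquad(m\le j\le n).$$

Define the nonincreasing vector $\bar z$ by $\bar z_j=n\int_{(j-1)/n}^{j/n}Q$.

- For $j>m$, we have $\bar z_j\le Q(j/n)+2/(j-1)\le Q(j/n)+\eta$.
- For $j\le m$, we have $Y_j^*\ge Y_m^*$ and $\bar z_j\le nI(1/n)$. Both $nI(1/n)$ and $Q(m/n)$ are asymptotic to $\sqrt{2\log n}$.

So for all $j$, once $n$ is large in terms of $\eta$,
$$\mathbb EY_j^*\ge(1-5\eta)\bar z_j-5\eta-\delta/\eta.$$
A symmetric norm is monotone on the positive orthant. With Jensen's inequality, this gives
$$\mathbb E\|Y\|\ge\|\mathbb EY^*\|\ge(1-5\eta)\|\bar z\|-(5\eta+\delta/\eta)\|\mathbf 1\|.\tag{6}$$

**Step 2: comparison with the Gaussian.** Let $\sigma_k(x)=\sum_{j\le k}x_j^*$, so that $\sigma_k(\bar z)=nI(k/n)$. Put $R=\max_k\sigma_k(Z)/\sigma_k(\bar z)$. By Ky Fan's dominance principle, $\|Z\|\le R\|\bar z\|$ for every symmetric norm.

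We have $\sigma_k(Z)\le ka+\sum_i(|Z_i|-a)_+$. Taking $a=Q(k/n)$ gives $\mathbb E\sigma_k(Z)\le\sigma_k(\bar z)$. Moreover, $\sigma_k$ is $\sqrt k$-Lipschitz and $\sigma_k(\bar z)\ge ck\sqrt{\log(en/k)}$. By Gaussian concentration,
$$\mathbb E(R-1)_+^4\le\sum_{k=1}^n\frac{C}{(k\log(en/k))^2}\le\sum_{k\ge1}\frac{4C}{(k+\log n)^2}\longrightarrow0.$$
Thus $\|\bar z\|\ge(1-\eta)\mathbb E\|Z\|$ for large $n$, uniformly in the norm.

**Step 3: conclusion.** Insert this into (6). Using $5\|\mathbf 1\|\le7\,\mathbb E\|Z\|$ and $\delta=\mu/(2\eta^2)$,
$$\mu\,\mathbb E\|X\|\ge\mathbb E\|Y\|-\eta\,\mathbb E\|Z\|\ge(1-14\eta)\,\mathbb E\|Z\|-\frac{\mu}{2\eta^3}\|\mathbf 1\|.$$
Dividing by $\mu$ completes the proof. ∎

## Appendix D. Proof of Theorem 4.2

Here $\|\cdot\|$ is the spectral norm. The matrix $Z$ has diagonal variance 1 and off-diagonal variance $1/2$. So $\mathbb E\|Z\|=(1+o(1))\sqrt{2d}$, which gives the upper bound.

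For the lower bound, by Lemma 2.1 it suffices to consider a sequence of $\mu$-GDP noises $X=X_d$. Fix $\eta>0$, and take $Y$, $S$ and $\delta$ from Lemma 2.3. That lemma applies to $\pm uu^T$ for every unit $u\in\mathbb R^d$. Put
$$\kappa=\sqrt{d/2},\qquad A=Y/\kappa,\qquad B=S/\kappa.$$
We will show that
$$\mathbb P(\|A\|\le r_0)\to0\quad\text{for every }0<r_0<2.\tag{7}$$
This gives $\mu\,\mathbb E\|X\|\ge\mathbb E\|Y\|-\eta\,\mathbb E\|Z\|\ge(1-\eta-o(1))\sqrt{2d}$. Since $\eta$ is arbitrary, the theorem follows.

Fix $r\in(r_0,2)$, $z>r$ and $\theta>0$. When $\|A\|\le r$, define
$$R=(z-A)^{-1},\qquad s=\tfrac1d\mathrm{Tr}R,\qquad L=\tfrac1d\log\det(z-A),\qquad\rho=\frac R{\mathrm{Tr}R},$$
and
$$V=\theta s-\tfrac12\theta^2-\log s-L.$$
Let $\chi$ equal 1 on $[0,r_0]$ and 0 on $[r,\infty)$, and be linear in between. Put $w=\chi(\|A\|)V_+$, extended by zero.

The eigenvalues of $R$ lie in $[1/(z+r),1/(z-r)]$. Hence $w$ and $w/s$ are bounded and Lipschitz in the spectral norm, with constants independent of $d$. Also $\mathrm{Tr}\rho^2=O(1/d)$.

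**Step 1: integration by parts.** The derivative of $R$ in a direction $E$ is $RER$. So, on the space of symmetric matrices,
$$\mathrm{div}_AR=\tfrac12\big((\mathrm{Tr}R)^2+\mathrm{Tr}R^2\big).$$
Apply (2) to $\tau=(w/s)R=d\,w\rho$. The derivative of $w/s$ in the direction $R$ is $O(1)$. Since $\mathrm{div}_Y=\kappa^{-1}\mathrm{div}_A$ and $\kappa^2=d/2$, we obtain
$$\mathbb E[w\,\mathrm{Tr}(B\rho)]=\mathbb E[ws]+O(1/d).\tag{8}$$

**Step 2: the privacy constraint.** Let $du$ be the uniform probability measure on $S^{d-1}$, and put
$$\Lambda=\frac2d\log\int e^{\theta d\,u^TBu/2}\,du.$$
For large $d$, Lemma 2.3(2) with $\lambda=\theta\kappa$ gives $\mathbb Ee^{d\Lambda/2}\le e^{\theta^2d/4+\delta\theta\kappa}$. Therefore
$$\mathbb E(\Lambda-\theta^2/2)_+\le\tfrac2d(\delta\theta\kappa+1)\to0.$$
The same lemma, with $\lambda=\sqrt d$ and a $\frac14$-net of size at most $9^d$, gives $\mathbb E\|B\|=O(1)$.

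Condition on $Y$. Draw $\xi\sim N(0,\rho)$ and put $u=\xi/\|\xi\|_2$. By data processing, the Kullback–Leibler divergence of the law of $u$ from the uniform law is at most
$$\mathrm{KL}\big(N(0,\rho)\,\|\,N(0,\mathrm{Id}/d)\big)=-\tfrac12\log\det(d\rho)=\tfrac d2(\log s+L).$$
Let $\tilde\rho=\mathbb E_\xi\, uu^T$. The Gibbs variational inequality gives
$$\theta\,\mathrm{Tr}(B\tilde\rho)\le\Lambda+\log s+L.$$
The nuclear norm of $\tilde\rho-\rho$ is at most $\mathbb E_\xi\big|\|\xi\|_2^2-1\big|\le\sqrt{2\mathrm{Tr}\rho^2}=O(d^{-1/2})$. Multiplying by $w$ and taking expectations,
$$\theta\,\mathbb E[w\,\mathrm{Tr}(B\rho)]\le\mathbb E\big[w\,(\tfrac12\theta^2+\log s+L)\big]+o(1).$$
Together with (8), this says that
$$\mathbb E\big[\chi(\|A\|)V_+^2\big]=\mathbb E[wV]\to0.\tag{9}$$
The same holds with $-A$ in place of $A$, because $-X$ is also a $\mu$-GDP noise.

**Step 3: the limiting spectrum.** Suppose that (7) fails. Apply (9) to all rational $z>r$ and $\theta>0$. A diagonal argument gives deterministic matrices $A_d$, along a subsequence, with $\|A_d\|\le r_0$ and $\limsup V(\pm A_d)\le0$ for every such pair.

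Pass to a weak limit $\pi$ of their empirical spectral measures. After a change of sign, we may assume that its mean $m$ is nonnegative. From now on, write
$$s(z)=\int\frac{\pi(dx)}{z-x},\qquad L(z)=\int\log(z-x)\,\pi(dx).$$
By continuity, $\theta s-\theta^2/2\le\log s+L$ for all $z>r$ and $\theta>0$. Taking $\theta=s(z)$ gives
$$L+\log s\ge s^2/2\quad\text{on }(r,\infty).\tag{10}$$

Define
$$\Gamma(z)=z-\frac{L+\log s+1}{s}-\frac s2.$$
Since $L'=s$ and $s'<0$, (10) implies
$$\Gamma'(z)=\frac{s'}{s^2}\Big(L+\log s-\frac{s^2}2\Big)\le0.$$
As $z\to\infty$, we have $1/s=z-m+O(1/z)$ and $L+\log s=O(z^{-2})$. So $\Gamma(z)\to m\ge0$, and hence $\Gamma\ge0$ on $(r,\infty)$. Using (10) once more,
$$z\ge\frac{L+\log s+1}{s}+\frac s2\ge s+\frac1s\ge2\quad\text{for every }z>r.$$
This contradicts $r<2$, and (7) follows. ∎
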